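# Estimating heritability without a model for linkage disequilibrium or for effect sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory for standard estimators of SNP heritability requires a correct model for the per-SNP variances, weak linkage disequilibrium (LD), and the absence of dominant effects. We show that heritability can be estimated without any of these. Consider the linear model with $n$ independent subjects, $m\le n^2$ predictors and iid errors of bounded variance and kurtosis. Let the effects be independent with mean zero and bounded total variance, their distributions being otherwise arbitrary. We compute a quadratic estimator from the association scores and the in-sample LD matrix by a convex program. Its mean absolute error for the realized heritability is $O(\sqrt{(n+m)\log n}/n)$ for every distribution of bounded genotypes, and $O(\sqrt{n+m\log(1+m/n)}/n)$ for Gaussian predictors with any correlation matrix. Over a larger class, which also allows effects correlated in small groups, the estimator is minimax up to constants conditionally on every standardized genotype matrix. In this conditional sense, uniformly consistent estimation is possible if and only if $m\log m=o(n^2)$. For iid effects of any kurtosis and bounded genotypes, a variant attains the exact rate $\min(1,\sqrt{n+m}/n)$.

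## 1 Introduction

Motivation:

- LDSC regression (Bulik-Sullivan et al., 2015) and GWASH (Schwartzman et al., 2019) estimate heritability, or fraction of variance explained (FVE), from summary statistics. For iid effects, Azriel, Davenport and Schwartzman (2025) showed that their consistency rests on weak correlation of the predictors and on a fourth moment condition on the effects. This leaves open whether the conditions belong to the estimators or to the problem.
- The iid assumption is itself disputed. If effect variances depend on LD or allele frequency, the estimators are biased (Speed et al., 2017; Gal et al., 2026).
- Existing remedies need structure. The estimator of Hou et al. (2019) needs more subjects than predictors, at least within independent blocks. Other methods need a known or estimable predictor covariance (Dicker, 2014; Janson et al., 2017), or a condition decoupling the effects from the spectrum of a working similarity matrix (Wang and Lin, 2026).
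- Something must be assumed about the effects. For worst-case fixed effects and unknown covariance, no estimator is consistent once $m\ge n^{1+c}$ (Verzelen and Gassiat, 2018; see also Kong and Valiant, 2018). Conditionally on the design, the obstruction starts at $m\ge n$ (Azriel, 2019).

Our work:

- We show that it is enough for the effects to be independent and centered. For example, the magnitudes may be chosen by an adversary who knows the LD, provided the signs are random.
- The estimator uses no model for the effect variances and does not estimate the population LD matrix.
- The reason it works is as follows. A statistician who knew the genotype distribution could build a good quadratic form. The properties that make this form good can be checked from the sample alone, so a convex program finds one that does as well.

Summary of contributions, for iid errors of bounded variance and kurtosis and the class of effects defined in Section 2:

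- For every standardized genotype matrix $X$, the conditional minimax risk has the order of a computable number $\delta(X)$ (Theorem 1).
- For independent subjects and $m\le n^2$, $\delta(X)$ is at most of order $\sqrt{(n+m)\log n}/n$ in every population with bounded genotypes. For Gaussian predictors we find its exact worst-case order, which is $n^{-1/2}$ when $m=O(n)$ (Theorems 2 and 3).
- The threshold for consistency, conditionally on $X$ and uniformly over either class of populations, is $m\log m=o(n^2)$ (Corollary 1).
- For iid effects and bounded genotypes the threshold is $m=o(n^2)$. Neither weak correlation nor the fourth moment condition is needed (Theorem 4).

Several ingredients are borrowed. Choosing a quadratic form by optimization goes back to Rao (1971) and is used by Janson et al. (2017) for known covariance. Proving feasibility with an unobservable matrix is the device of Javanmard and Montanari (2014) for linear functionals. Our unobservable matrix is a U-statistic version of Dicker's estimator, with weights of the type in Maronna (1976). Reading a least favorable pair from a dual program follows Donoho (1994).

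## 2 Model and FVE definitions

The model is
$$y=X\beta+\varepsilon,\tag{1}$$
where $X$ is $n\times m$ with rows $\vec x_i$ and columns $x_j$, and $n\ge2$. The summary statistics are $u=X^Ty/\sqrt n$, the in-sample LD matrix $R=X^TX/n$, and $\|y\|^2$. Given $X$, the errors are iid and independent of $\beta$, with mean zero, variance $\sigma_\varepsilon^2$ and $\mathrm E\varepsilon_i^4\le\kappa\sigma_\varepsilon^4$ for a fixed $\kappa\ge3$.

We assume that, given $X$, the effect vector is a finite sum of independent mean-zero random vectors, and we measure its size by $s$:
$$\beta=\sum_g\beta^{(g)},\qquad s:=\sum_g\mathrm E\|\beta^{(g)}\|_1^2 .\tag{2}$$
This covers the following cases.

- *Independent effects.* The $\beta_j$ are independent and centered, with arbitrary and different laws. Then $s=\sum_j\mathrm{Var}(\beta_j)$, which is the expected heritability $h^2$ for standardized data.
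- *Random signs.* $\beta_j=\pm b_j$, with independent fair signs and any fixed $b$. Then $s=\|b\|^2$.
- *Correlated effects.* Each $\beta^{(g)}$ involves at most $q$ predictors. Then $s\le q\,\mathrm E\|\beta\|^2$.

Let $\mathcal P$ be the class of all such laws of $(\beta,\varepsilon)$ with $s\le1$ and $\sigma_\varepsilon^2\le1$. The law may depend on $X$.

When the rows of $X$ are iid, we write $\Sigma=\mathrm E(\vec x_i^{\,T}\vec x_i)$. The targets are the two realized heritabilities:

- In the sample: $h^2_{sample}=\beta^TR\beta$.
- In the population: $h^2_{pop}=\beta^T\Sigma\beta$.

Under strong LD or concentrated effects these need not be close to $h^2$. The minimax risk conditional on $X$ is
$$\mathcal R(X)=\inf_T\sup_{\mathcal P}\mathrm E\big(|T(X,y)-h^2_{sample}|\;\big|\;X\big).$$

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of the absolute entries. We write $\langle A,B\rangle=\mathrm{tr}(A^TB)$ and $\mathrm{sym}(A)=(A+A^T)/2$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

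**Lemma 1.** *Let $\beta$ satisfy (2). Let $M$ be a symmetric matrix, independent of the $\beta^{(g)}$, with $\mathrm EM_{jk}^2\le a^2$ for all $j,k$. Then $\mathrm E|\beta^TM\beta|\le(1+\sqrt2)\,as$.*

*Proof.* By Minkowski's inequality, $\mathrm E(b^TMb')^2\le a^2\|b\|_1^2\|b'\|_1^2$ for fixed $b,b'$. Hence $\sum_g\mathrm E|\beta^{(g)T}M\beta^{(g)}|\le as$. The terms $2\beta^{(g)T}M\beta^{(g')}$ with $g<g'$ are centered and uncorrelated, so their sum has second moment at most $2a^2s^2$. $\square$

## 3 The FVE estimator

For a symmetric $n\times n$ matrix $B$ with $\mathrm{tr}B=1$,
$$y^TBy-\sigma_\varepsilon^2=\beta^TX^TBX\beta+2\varepsilon^TBX\beta+(\varepsilon^TB\varepsilon-\sigma_\varepsilon^2).\tag{3}$$
Estimators of LDSC type make one average of the diagonal entries of $X^TBX$ vanish. We ask instead that every entry be small. Define
$$\|B\|_X=\max\Big\{\|B\|_F,\ \max_j\|Bx_j\|,\ \max_{j,k}|x_j^TBx_k|\Big\},\qquad \delta(X)=\min_{\mathrm{tr}B=1}\|B\|_X .\tag{4}$$
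Let $\hat B$ be the unique minimizer of smallest Frobenius norm. The estimator is
$$\hat h^2=\frac{\|y\|^2}{n}-y^T\hat By .$$

Problem (4) is a second-order cone program with no tuning parameter. We always have $\delta(X)\ge n^{-1/2}$, because $\mathrm{tr}B\le\sqrt n\|B\|_F$. Adding columns cannot decrease $\delta(X)$, and repeating columns does not change it.

**A comment about summary statistics.** For an orthogonal matrix $O$, replacing $X$ by $OX$ replaces $\hat B$ by $O\hat BO^T$. Thus $\hat h^2$ is unchanged when $(X,y)$ is replaced by $(OX,Oy)$. It therefore depends on the data only through $n$, $R$, $u$ and $\|y\|^2$.

## 4 Consistency for a given genotype matrix

In this section $X$ is fixed.

**Theorem 1.** *Under (1) and (2), the following hold.*

1. *For every $X$,*
$$\mathrm E|\hat h^2-h^2_{sample}|\le(s+\sigma_\varepsilon^2)\Big\{(3+2\sqrt\kappa)\,\delta(X)+\max_j\|x_j\|/n\Big\}.$$
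2. *If $n/2\le\|x_j\|^2\le2n$ for all $j$, then $c\,\delta(X)\le\mathcal R(X)\le C\sqrt\kappa\,\delta(X)$.*

*Proof of Part 1.* Write $\delta=\delta(X)$ and consider (3) with $B=\hat B$. By Lemma 1, the first term has absolute mean at most $(1+\sqrt2)\delta s$. For the other two terms,
$$\mathrm E(\varepsilon^TBX\beta)^2=\sigma_\varepsilon^2\sum_g\mathrm E\|BX\beta^{(g)}\|^2\le\sigma_\varepsilon^2s\delta^2,$$
$$\mathrm{Var}(\varepsilon^TB\varepsilon)=2\sigma_\varepsilon^4\|B\|_F^2+(\mathrm E\varepsilon_1^4-3\sigma_\varepsilon^4)\sum_iB_{ii}^2\le\kappa\sigma_\varepsilon^4\delta^2 .$$
Therefore $\mathrm E|y^T\hat By-\sigma_\varepsilon^2|\le(3+\sqrt\kappa)(s+\sigma_\varepsilon^2)\delta$. The same two computations with $B=I/n$ give
$$\mathrm E\Big|\frac{\|y\|^2}{n}-h^2_{sample}-\sigma_\varepsilon^2\Big|\le(s+\sigma_\varepsilon^2)\max_j\frac{\|x_j\|}{n}+\frac{\sqrt\kappa\,\sigma_\varepsilon^2}{\sqrt n}.\tag{5}$$
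Add the two bounds and use $n^{-1/2}\le\delta$.

*Proof of Part 2.* The upper bound follows from Part 1. For the lower bound we first write the dual of (4).

The norm $\|\cdot\|_X$ is the support function of the compact convex hull of three sets:

- the unit Frobenius ball of symmetric matrices;
- the matrices $\mathrm{sym}(x_j\zeta^T)$ with $\|\zeta\|\le1$;
- the matrices $\pm\mathrm{sym}(x_jx_k^T)$.

Since $\langle\delta I,B\rangle\le\|B\|_X$ for all symmetric $B$, the separation theorem puts $\delta I$ in this hull. Hence there are symmetric $\Delta,\Gamma$ and a matrix $\Xi=(\zeta_1,\dots,\zeta_m)$ such that
$$\delta I=\Delta+\mathrm{sym}(X\Xi^T)+X\Gamma X^T,\qquad\|\Delta\|_F+\sum_j\|\zeta_j\|+\|\Gamma\|_1\le1.\tag{6}$$
This representation holds for every $X$.

Let $\Lambda=\mathrm{diag}(\|\zeta_j\|)$. With $e_j$ the standard basis vectors, put
$$b^\pm_{jk}=\tfrac12|\Gamma_{jk}|^{1/2}\{e_j\pm\mathrm{sgn}(\Gamma_{jk})e_k\},\qquad\Gamma_\pm=\sum_{j,k}b_{jk}^\pm b_{jk}^{\pm T}.$$
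Then $\Gamma=\Gamma_+-\Gamma_-$ and $\|b^\pm_{jk}\|_1^2\le|\Gamma_{jk}|$. Set $t=1/16$ and consider two models with Gaussian effects and errors:
$$\mathrm{Cov}(\beta)=\Lambda+t\Gamma_+,\quad\sigma_\varepsilon^2=\tfrac12;\qquad\text{and}\qquad\mathrm{Cov}(\beta)=\Lambda+t\Gamma_-,\quad\sigma_\varepsilon^2=\tfrac12+t\delta .$$
In each, $\beta$ is a sum of independent standard normal multiples of the vectors $\|\zeta_j\|^{1/2}e_j$ and $\sqrt t\,b^\pm_{jk}$, so $s\le1$. Also $\delta\le\|I/n\|_X\le2$. Thus both models belong to $\mathcal P$.

Let $V_0,V_1$ be the two covariance matrices of $y$. By (6), $V_1-V_0=t\{\Delta+\mathrm{sym}(X\Xi^T)\}$. Since $V_0\succeq I/2+X\Lambda X^T$, we have $\|V_0^{-1/2}\|\le\sqrt2$ and $\|V_0^{-1/2}X\Lambda^{1/2}\|\le1$. Omitting the indices with $\zeta_j=0$, we also have $\|\Lambda^{-1/2}\Xi^T\|_F^2=\sum_j\|\zeta_j\|\le1$. It follows that $\Theta=V_0^{-1/2}(V_1-V_0)V_0^{-1/2}$ satisfies
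$$\|\Theta\|_F\le t(2+\sqrt2)\le1/4 .$$
Whenever $\Theta\succeq-I/2$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}=\tfrac12\{\mathrm{tr}\,\Theta-\log\det(I+\Theta)\}\le\tfrac12\|\Theta\|_F^2.\tag{7}$$
By Pinsker's inequality, the total variation distance is at most $1/8$. So every estimator of $\sigma_\varepsilon^2$ has mean absolute error at least $(7/16)t\delta\ge\delta/40$ in one of the models. Applying this to $\|y\|^2/n-T$ and using (5) gives
$$\mathcal R(X)\ge\delta/40-C/\sqrt n .$$

Next take standard normal errors and $\beta=\pm be_1$ with a fair sign, where $b$ is $1/2$ or $1/2+1/(4\sqrt n)$. The divergence is at most $1/16$, and the two values of $h^2_{sample}$ differ by at least $1/(8\sqrt n)$. Hence $\mathcal R(X)\ge c/\sqrt n$. A convex combination of the two lower bounds gives $\mathcal R(X)\ge c\delta$. $\square$

Theorem 1 gives a necessary and sufficient condition. Along a sequence of standardized genotype matrices, a uniformly consistent estimator over $\mathcal P$ exists if and only if $\delta(X)\to0$. The condition can be checked before the outcome is observed.

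If $m\le n/2$, the least squares residual projection shows that $\delta(X)\le\sqrt{2/n}$. If $m=n$ and $R=I$, then $\mathrm{tr}(X^TBX)=n$ and $\delta(X)=1$. So the condition can fail when $m\ge n$. We show next that it holds for a random sample from any bounded or Gaussian population, until $m$ is nearly $n^2$.

## 5 Consistency for every population

Define
$$\rho=\frac{\sqrt{n+m\log(1+m/n)}}{n},\qquad\bar\rho=\frac{\sqrt{(n+m)\log n}}{n}.$$
For fixed $\eta>0$, the two have the same order when $n^{1+\eta}\le m\le n^2$.

**Theorem 2.** *Let $m\le n^2$ and let the rows of $X$ be iid.*

1. *If their distribution is any distribution on $[-K,K]^m$, with $K\ge1$, then $\mathrm E\,\delta(X)\le CK^2\bar\rho$.*
2. *If they are $\mathcal N(0,\Sigma)$ for any correlation matrix $\Sigma$, possibly singular, then $\mathrm E\,\delta(X)\le C\rho$.*

### 5.1 Bounded predictors

An arbitrary distribution may contain subjects of very high leverage. The following lemma down-weights them while keeping at least half of the total weight.

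**Lemma 2.** *Let $\vec x$ be a random row in $[-1,1]^m$. There are functions $w(\vec x)\in(0,1]$ and $\phi(\vec x)\in\mathbb R^m$ with the following properties. Put $\vec z=\sqrt w\,\vec x$, write $z_{(k)}$ for its $k$th entry, and let $\gamma_k=\mathrm E(z_{(k)}\phi)$. Then*
$$\mathrm Ew\ge\tfrac12,\qquad\|\phi\|^2\le2m,\qquad\mathrm E\phi\phi^T\preceq I,$$
$$\|\gamma_k\|\le1,\qquad|\gamma_k^T\phi|\le2,\qquad|\gamma_j^T\gamma_k-\mathrm Ez_{(j)}z_{(k)}|\le1/n .$$

*Proof.* Let $\lambda=1/\{2(n+m)\}$ and $w_S(\vec x)=\{1+\vec xS^{-1}\vec x^{\,T}/(2m)\}^{-1}$. The continuous map $S\mapsto\lambda I+\mathrm E(w_S\,\vec x^{\,T}\vec x)$ sends the compact convex set $\{\lambda I\preceq S\preceq\lambda I+\Sigma\}$ into itself. By Brouwer's theorem it has a fixed point $S$. Put
$$w=w_S,\qquad\phi=S^{-1/2}\vec z^{\,T},\qquad S_0=\mathrm E(\vec z^{\,T}\vec z)=S-\lambda I .$$

Then $\mathrm E\phi\phi^T=S^{-1/2}S_0S^{-1/2}\preceq I$ and $\|\phi\|^2=2m(1-w)$. Taking expectations in the last identity gives $\mathrm Ew\ge1/2$. The Cauchy–Schwarz inequality gives $\|\gamma_k\|\le1$.

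Since $\gamma_k=S^{-1/2}S_0e_k$, we have $\gamma_k^T\phi=z_{(k)}-\lambda e_k^TS^{-1/2}\phi$. The last term is at most $\sqrt{2m\lambda}\le1$ in absolute value. Finally, $\gamma_j^T\gamma_k=(S_0S^{-1}S_0)_{jk}$, and $S_0-S_0S^{-1}S_0=\lambda S_0S^{-1}$ has norm at most $\lambda$. $\square$

*Proof of Theorem 2, Part 1.* Since $\delta(X)\le K^2\delta(X/K)$, we may take $K=1$. Then $\delta(X)\le\|I/n\|_X\le1$, so we may assume that $n$ is large and $\bar\rho\le1$. Put
$$D=n+m,\qquad L=\log n,\qquad\tau=\sqrt{D/L}\ge1 .$$
We use repeatedly that $\tau L/n=\bar\rho$ and $D/n=\tau\bar\rho$.

**A feasible matrix.** Let $w_i,\phi_i,z_{ik}$ be the quantities of Lemma 2 for row $i$. Let $W=\mathrm{diag}(w_i)$, $\bar w=\mathrm{tr}W/n$ and $z_k=W^{1/2}x_k$. Take disjoint sets $I_1,I_2$ of $N=\lfloor n/2\rfloor$ subjects. Set $A_{ii'}=\phi_i^T\phi_{i'}/(2N^2)$ when $i$ and $i'$ lie in opposite sets, and $A_{ii'}=0$ otherwise. Define
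$$B^*=\frac1{\bar w}W^{1/2}(I/n-A)W^{1/2},\qquad g_{ak}=\frac1N\sum_{i\in I_a}z_{ik}\phi_i\quad(a=1,2).$$
Then $\mathrm{tr}B^*=1$ and $\mathrm Eg_{ak}=\gamma_k$. Moreover,
$$\bar w\,x_j^TB^*x_k=\frac{z_j^Tz_k}{n}-\frac{g_{1j}^Tg_{2k}+g_{2j}^Tg_{1k}}{2},\tag{8}$$
$$\bar w\|B^*x_k\|\le n^{-1/2}+\|Az_k\|,\qquad\bar w\|B^*\|_F\le n^{-1/2}+\|A\|_F.\tag{9}$$
For $i\in I_1$ we have $(Az_k)_i=\phi_i^Tg_{2k}/(2N)$, and symmetrically for $I_2$. Also $\mathrm E\|A\|_F^2\le m/(2N^2)$.

In Steps 1–4, each bound fails with probability at most $Cn^{-6}$ for each choice of indices. There are at most $Cn^4$ choices. Each step also applies with $I_1$ and $I_2$ exchanged. The inequalities used can be found in Boucheron et al. (2013).

**Step 1: $\|g_{2k}\|^2\le CD/n$.** Let $\xi_i$ be iid centered vectors with $\|\xi_i\|\le U$ and $\sum_i\mathrm{Cov}(\xi_i)\preceq VI$. Talagrand's inequality states that, with probability at least $1-e^{-t}$,
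$$\Big\|\sum_i\xi_i\Big\|\le2\,\mathrm E\Big\|\sum_i\xi_i\Big\|+C(\sqrt{Vt}+Ut).$$
Take $\xi_i=z_{ik}\phi_i-\gamma_k$, $U=2\sqrt{2m}$, $V=N$ and $t=6L$. The expectation is at most $\sqrt{Nm}$. Hence
$$\|g_{2k}-\gamma_k\|\le C\big(\sqrt{m/n}+\sqrt{L/n}+\sqrt m\,L/n\big)\le C\sqrt{D/n},$$
and the claim follows from $\|\gamma_k\|\le1$.

**Step 2: $|\phi_i^Tg_{2k}|\le86\tau$ for $i\in I_1$.** For independent centered variables bounded by $U$, with total variance at most $V$, Bennett's inequality gives
$$\mathrm P\Big(\Big|\sum_i\xi_i\Big|\ge tU\Big)\le2\{eV/(tU^2)\}^t .$$
Given row $i$, the variable $\phi_i^T(g_{2k}-\gamma_k)$ is such a sum. Its terms are bounded by $4m/N\le12\tau$, and its variance is at most $2m/N\le6\tau^2L/n$. With $U=12\tau$ and $t=7$, the probability is at most $C(L/n)^7$. Now use $|\phi_i^T\gamma_k|\le2$.

**Step 3: $|g_{1j}^Tg_{2k}-\gamma_j^Tg_{2k}|\le C\bar\rho$ and $\|Az_k\|\le C\sqrt D/n$.** Condition on the rows in $I_2$, assuming that they satisfy Step 1. Let $f(\vec x)=\phi(\vec x)^Tg_{2k}$ and $\bar f=f\,1\{|f|\le86\tau\}$. For a fresh row,
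$$\mathrm E(z_{(j)}f)=\gamma_j^Tg_{2k},\qquad\mathrm Ef^2\le CD/n,\qquad\mathrm E|f-\bar f|\le\mathrm Ef^2/(86\tau)\le C\bar\rho .$$
Two applications of Bernstein's inequality give
$$\Big|\frac1N\sum_{i\in I_1}z_{ij}\bar f(\vec x_i)-\mathrm E(z_{(j)}\bar f)\Big|\le C\Big(\frac{\sqrt{DL}}{n}+\frac{\tau L}{n}\Big)\le C\bar\rho,$$
$$\sum_{i\in I_1}\bar f(\vec x_i)^2\le C(D+\tau^2L)\le CD .$$
On the event of Step 2, $f$ and $\bar f$ agree at all rows in $I_1$. Since $g_{1j}^Tg_{2k}=N^{-1}\sum_{I_1}z_{ij}f(\vec x_i)$, the first claim follows. The second follows from the last display and its counterpart for $I_2$.

**Step 4.** The variables $z_{ij}z_{ik}$, $(\gamma_j^T\phi_i)z_{ik}$ and $w_i$ are bounded by 2. Hoeffding's inequality gives $\bar w\ge1/4$ and
$$|z_j^Tz_k/n-\mathrm Ez_{(j)}z_{(k)}|+|\gamma_j^Tg_{2k}-\gamma_j^T\gamma_k|\le C\sqrt{L/n}\le C\bar\rho .$$

Insert Steps 3 and 4 and the last bound of Lemma 2 into (8) and (9). Outside an event of probability $Cn^{-2}$, we obtain $\delta(X)\le\|B^*\|_X\le C\bar\rho+4\|A\|_F$. On that event $\delta(X)\le1$. Taking expectations completes the proof. $\square$

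### 5.2 Gaussian predictors

To obtain the exact logarithm we work with the dual representation (6). We use the inequalities of Laurent and Massart (2000). If $Y$ is a combination of independent $\chi_1^2$ variables with weights in $[0,\alpha]$, then each of the events
$$Y>\mathrm EY+2\sqrt{\alpha t\,\mathrm EY}+2\alpha t,\qquad Y<\mathrm EY-2\sqrt{\alpha t\,\mathrm EY}\tag{10}$$
has probability at most $e^{-t}$.

**Lemma 3.** *There is $c_0>0$ such that the following holds for all large $N$ and all $m\ge N$. If $Z$ is an $N\times m$ matrix of independent standard normals and $H$ is any fixed symmetric matrix, then*
$$\mathrm P\big(\|I-ZHZ^T\|_F\le c_0N/\sqrt m\big)\le e^{-c_0N^2}.$$

*Proof.* Order the eigenvalues of $H$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Put $q=\lfloor N/8\rfloor$, $\nu^2=\sum_{i>q}\lambda_i^2$ and $a=1/60$.

**Case 1: $\nu\le a/\sqrt m$.** Write $H=H_0+H_1$, where $H_0$ carries the first $2q$ eigenvalues. Then
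$$\sum_{i>2q}|\lambda_i|\le\sqrt m\,\nu\le a,\qquad|\lambda_{2q+1}|\le\nu/\sqrt q\le4a/N .$$
The nuclear norm of $ZH_1Z^T$ is at most $\sum_{i>2q}|\lambda_i|Y_i$, where the $Y_i$ are independent $\chi^2_N$ variables. By (10) with $t=N^2$, it is at most $14aN\le N/4$ except with probability $e^{-N^2}$.

The matrix $I-ZH_0Z^T$ has at least $3N/4$ eigenvalues equal to 1. So $I-ZHZ^T$ has nuclear norm at least $N/2$. Its Frobenius norm is then at least $\sqrt N/2\ge N/(2\sqrt m)$.

**Case 2: $\nu>a/\sqrt m$.** Let $T$ be $H^2$ with its eigenvalues capped at $\nu^2/q$. Then $\mathrm{tr}T\ge\nu^2$. Indeed, either the first $q$ eigenvalues all reach the cap, or none after the $q$th is changed. In particular $\|T\|\le\mathrm{tr}T/q$.

Let $Z_1$ consist of the first $k=\lfloor q/2\rfloor$ rows of $Z$, and let $Z_2$ consist of the rest. Call a row of $Z_1T^{1/2}$ good if its squared length is at most $2\,\mathrm{tr}T$ and its squared distance from the span of the earlier rows is at least $\mathrm{tr}T/4$.

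Given the earlier rows, this squared distance has mean at least $\mathrm{tr}T-k\|T\|\ge\mathrm{tr}T/2$. By (10), the row fails to be good with conditional probability at most $2e^{-cq}$. Hence there are $k'\ge k/2$ good rows, except with probability $2^k(2e^{-cq})^{k/2}\le e^{-cN^2}$.

Let $\mu_1,\dots,\mu_{k'}$ be the eigenvalues of the Gram matrix of the good rows, divided by $\mathrm{tr}T$. The determinant and the trace give
$$\sum_i\log\mu_i\ge-k'\log4,\qquad\sum_i\mu_i\le2k'.$$
If more than half of the $\mu_i$ were below $e^{-8}$, then $\log\mu\le\mu$ would give $\sum_i\log\mu_i\le-2k'$, a contradiction. Since $T\preceq H^2$, the matrix $Z_1H$ has at least $k/4$ singular values that are at least $e^{-4}\nu$.

Given $Z_1$, it follows that $\|Z_1HZ_2^T\|_F^2$ dominates $e^{-8}\nu^2\chi^2_d$ with $d\ge k(N-k)/4\ge cN^2$. By (10), $\|Z_1HZ_2^T\|_F\ge c\nu N\ge caN/\sqrt m$ except with probability $e^{-cN^2}$. Up to sign, $Z_1HZ_2^T$ is an off-diagonal block of $I-ZHZ^T$. $\square$

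*Proof of Theorem 2, Part 2.* By repeating columns we may assume $m\ge n$. We may also assume that $n$ is large. Put $\ell=\log(em/n)$ and $r=\theta n/\sqrt{m\ell}$, where $\theta$ is a small constant chosen below. The event $\max_j\|x_j\|^2\le2n$ fails with probability at most $e^{-cn}$.

Suppose that this event holds and that $\delta(X)\ge1/r$. Dividing (6) by $\delta(X)$ gives
$$I=\Delta+\mathrm{sym}(X\Xi^T)+X\Gamma X^T,\qquad\|\Delta\|_F+\sum_j\|\zeta_j\|+\|\Gamma\|_1\le r .$$
We apply Maurey's sampling argument (Vershynin, 2018). A convex combination of vectors of norm at most $U$ is within $U/\sqrt p$ of an average of $p$ of them, with repetitions allowed. Fix $\eta\in(0,1/2)$, and put $p=\lfloor\eta n^2/\ell\rfloor$ and $p'=\lfloor\eta n/\ell\rfloor$.

- There is an average $\Gamma'$ of $p$ elements of $\{0,\pm r\,\mathrm{sym}(e_je_k^T)\}$ such that $\|X(\Gamma-\Gamma')X^T\|_F\le2nr/\sqrt p$. It belongs to a deterministic set of size at most $\binom{2m^2+p}{p}\le\exp\{C\eta\log(1/\eta)n^2\}$.
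- There is a matrix $\Xi'$, supported on a set $J$ of at most $p'$ columns, such that $\|\mathrm{sym}\{X(\Xi-\Xi')^T\}\|_F\le r\sqrt{2n/p'}$. There are at most $(m+1)^n$ possible sets $J$.

Let $Q$ be a function of $(x_j)_{j\in J}$ with $N=\lceil n/2\rceil$ orthonormal columns, all orthogonal to these vectors. Then $Q^T\mathrm{sym}(X\Xi'^T)Q=0$, so
$$\|I-Q^TX\Gamma'X^TQ\|_F\le Cr\sqrt{\ell/\eta}=C\theta n/\sqrt{\eta m}.\tag{11}$$

Fix $J$ and $\Gamma'$, and condition on the columns in $J$. The rows of $Q^TX$ are then iid $\mathcal N(0,\Sigma')$, where $\Sigma'$ is the residual covariance after regression on those columns. Lemma 3 applies with $H=\Sigma'^{1/2}\Gamma'\Sigma'^{1/2}$.

Choose $\eta$ so small that the number of pairs $(J,\Gamma')$ is at most $e^{c_0N^2/2}$ for large $n$. Then choose $\theta$ so small that the right side of (11) is at most $c_0N/\sqrt m$. A union bound gives $\mathrm P\{\delta(X)\ge1/r\}\le e^{-cn}$.

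Finally, $1/r\le C\rho$ and $\mathrm E\,\delta(X)^2\le\mathrm E\|I/n\|_X^2\le Cm$. The Cauchy–Schwarz inequality shows that the exceptional event contributes at most $C\rho$. $\square$

### 5.3 Necessity

**Theorem 3.** *Let $m\le n^2$ and let the entries of $X$ be iid, either standard normal or uniform on $\{-1,1\}$. Then $\delta(X)\ge c\min(1,\rho)$ with probability at least $3/4$.*

*Proof.* The bound $\delta(X)\ge n^{-1/2}$ covers bounded $n$ and bounded $m/n$. So let $n$ and $m/n$ be large, and put $\ell=\log(m/n)$ and $H=XX^T/m-I$. We use two known facts.

- For $Cn\le m\le2^n$, with probability at least $1-e^{-cn}$, the convex hull of $\pm x_1,\dots,\pm x_m$ contains $c\{v:\|v\|_\infty\le1,\ \|v\|\le\sqrt\ell\}$ (Litvak et al., 2005, Theorem 4.2).
- $\|H\|\le C\sqrt{n/m}$ with probability at least $1-2e^{-n}$, and $\mathrm E\|H\|^2\le Cn/m$ (Vershynin, 2018, Theorem 4.6.1).

Let $B=\hat B$ and $\delta=\delta(X)$. We may assume $\delta\le1/2$. Since $1+\langle B,H\rangle=m^{-1}\sum_jx_j^TBx_j\le\delta$, we have $|\langle B,H\rangle|\ge1/2$. By the first fact,
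$$|v^TBx_j|\le C\delta\big(\|v\|_\infty+\|v\|/\sqrt\ell\big)\quad\text{for all }v\text{ and }j.$$
The identity $H=m^{-1}\sum_j(Hx_j)x_j^T-H^2$ now gives
$$\frac12\le C\delta\Big\{\frac1m\sum_j\Big(\|Hx_j\|_\infty+\frac{\|Hx_j\|}{\sqrt\ell}\Big)+\|H^2\|_F\Big\}.\tag{12}$$

By the second fact, $\|H^2\|_F\le Cn^{3/2}/m\le Cn/\sqrt{m\ell}$ and $\mathrm E\|Hx_j\|\le Cn/\sqrt m$. We also have
$$\mathrm E\|Hx_j\|_\infty\le C\big(n/m+\sqrt{n\log n/m}\big)\le Cn/\sqrt{m\ell}.$$
For normal entries this holds because $Hx_j$ has a rotation invariant distribution. For signs, write
$$(Hx_j)_i=\frac{n-1}{m}x_{ij}+\frac1m\sum_{i'\ne i}\sum_{k\ne j}x_{ik}x_{i'k}x_{i'j}.$$
Given row $i$ and column $j$, the double sum consists of independent signs, so Hoeffding's inequality applies.

By Markov's inequality, the expression in braces in (12) is at most $Cn/\sqrt{m\ell}$, and both facts hold, with probability at least $3/4$. On this event $\delta\ge c\sqrt{m\ell}/n$. $\square$

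Call a population *Gaussian* if the rows are iid $\mathcal N(0,\Sigma)$ for a correlation matrix $\Sigma$. Call it *bounded* if the rows are iid, centered, with unit variances and with entries bounded by a fixed $K\ge1$.

**Corollary 1.** *The following hold, with $C$ depending only on $\kappa$ and $K$.*

1. *For $m\le n^2$ and all laws in $\mathcal P$, $\mathrm E|\hat h^2-h^2_{sample}|$ is at most $C\rho$ in every Gaussian population and at most $C\bar\rho$ in every bounded population. If the $\beta^{(g)}$ are independent of $X$, the same bounds hold for $\mathrm E|\hat h^2-h^2_{pop}|$.*
2. *For large $n$ and every $m$, each of the two classes contains a population in which $\mathcal R(X)\ge c\min(1,\rho)$ with probability at least $1/2$.*
3. *As $n\to\infty$, the supremum of $\mathrm E\,\mathcal R(X)$ over either class tends to zero if and only if $m\log m=o(n^2)$.*

*Proof.* For Part 1, combine Theorems 1 and 2 with $\mathrm E\max_j\|x_j\|\le C\sqrt n$. Lemma 1 with $M=R-\Sigma$ gives $\mathrm E|h^2_{sample}-h^2_{pop}|\le C/\sqrt n$.

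For Part 2, combine Theorems 1 and 3, repeating columns if $m>n^2$. The condition on the column norms holds with probability tending to one.

For Part 3, if $m\log m=o(n^2)$ then $\rho$ and $\bar\rho$ tend to zero. Otherwise $\rho$ is bounded away from zero along a subsequence. $\square$

Part 1 allows equicorrelated predictors, exact collinearity and mixtures of subpopulations. It also allows a few dominant effects on top of a polygenic background. If $\sigma_\varepsilon^2$ is bounded below and the bounds tend to zero, then (5) shows that $n\hat h^2/\|y\|^2$ estimates the fraction $h^2_{pop}/(h^2_{pop}+\sigma_\varepsilon^2)$ at the same rates in probability.

## 6 The model with iid effects

When the effect variances are equal, the maxima in (4) can be replaced by averages, and the logarithm disappears. Let $B_\circ$ minimize
$$\|B\|_\circ^2=\|B\|_F^2+\frac{\|BX\|_F^2}{m}+\frac{\|X^TBX\|_F^2}{m^2}+\frac1m\sum_j(x_j^TBx_j)^2$$
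over symmetric $B$ with $\mathrm{tr}B=1$. This only requires solving a linear system. Put $\hat h_\circ^2=\|y\|^2/n-y^TB_\circ y$.

**Theorem 4.** *Let the $\beta_j$ be iid and independent of $X$, with mean zero and variance $h^2/m$, and let $\sigma_\varepsilon^2=1-h^2$.*

1. *In every bounded population, and for every such distribution of effects, $\mathrm E|\hat h_\circ^2-h^2_{pop}|\le C\sqrt{n+m}/n$, where $C$ depends only on $\kappa$ and $K$.*
2. *If the entries of $X$ are independent fair signs, every estimator of $h^2_{pop}$ has worst-case mean absolute error at least $c\min(1,\sqrt{n+m}/n)$.*

*Proof of Part 1.* For a fixed symmetric $M$,
$$\mathrm E|\beta^TM\beta|\le\frac1m\sum_j|M_{jj}|+\frac{\sqrt2}{m}\|M\|_F .$$
Also $\mathrm E(\|BX\beta\|^2\mid X)\le\|BX\|_F^2/m$. By (3), (5) and Lemma 1, the risk is at most $C(\mathrm E\|B_\circ\|_\circ+n^{-1/2})$.

After rescaling to $K=1$, we compare $B_\circ$ with the matrix $B^*$ of Section 5.1, whose construction is valid for all $m$. The vectors $g_{1j}$ and $g_{2k}$ are independent, and each has covariance at most $I/N$. Hence
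$$\mathrm E(g_{1j}^Tg_{2k}-\gamma_j^T\gamma_k)^2\le\frac2N+\frac m{N^2},\qquad\mathrm E\|Az_k\|^2\le\frac{1+m/N}{2N}.$$
Moreover $\mathrm{Var}(z_j^Tz_k/n)\le1/n$ and $\mathrm E\|A\|_F^2\le m/(2N^2)$. By (8), (9) and Lemma 2,
$$\mathrm E\big(\bar w^2\|B^*\|_\circ^2\big)\le C(n+m)/n^2 .$$
The event $\bar w<1/4$ has probability at most $e^{-n/8}$, and on it we use $\|B_\circ\|_\circ\le\|I/n\|_\circ\le2$.

*Proof of Part 2.* This is a random-effects version of the known-covariance lower bound of Verzelen and Gassiat (2018). Take Gaussian errors and let $t=\min(1,\sqrt m/n)/24$. Compare $h^2=0$ with Gaussian effects having $h^2=t$. Given $X$, the two covariances of $y$ are $I$ and $I+tH$, where $H=XX^T/m-I$.

By (7), the divergence between the joint laws of $(X,y)$ is at most $t^2\,\mathrm E\|H\|_F^2/2\le t^2n^2/(2m)$. So their total variation distance is at most $1/48$. Under the second model, the Paley–Zygmund inequality gives $h^2_{pop}=\|\beta\|^2\ge t/2$ with probability at least $1/12$.

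Let $\pi$ be the probability, under the first model, that the estimator is at least $t/4$. The two risks are at least $\pi t/4$ and $(1/16-\pi)t/4$. One of them is therefore at least $t/128$.

For the term $n^{-1/2}$, take $\beta_j=\pm h/\sqrt m$, so that $h^2_{pop}=h^2$. Compare $h^2=1/2$ with $h^2=1/2+c/\sqrt n$. Even if the signs are revealed, the divergence is at most $Cc^2$, and the two-point bound applies. $\square$

Thus, for bounded genotypes, weak correlation and the fourth moment condition are not requirements for estimating the realized heritability. With iid effects, the only requirement is $m=o(n^2)$.

## 7 Comments about the scope

**The logarithm.** The lower bounds of Theorem 1 and Corollary 1 allow effects that are correlated in pairs, with a law depending on $X$. For independent effects with unequal variances, our upper bounds exceed the lower bound of Theorem 4 by a factor of order at most $\sqrt{\log n}$. We do not know whether this factor is needed. For bounded populations and the full class $\mathcal P$, a gap of at most the same size remains when $m\le n^{1+o(1)}$.

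**The data required.** The estimators use the whole in-sample LD matrix. We prove nothing about LD scores alone or about an external reference panel. Population structure in the genotypes is allowed, but environmental confounding is excluded by (1).

**Computation.** Problem (4) can be solved in polynomial time, but it has order $n^2$ variables and $m^2$ constraints. We have not tested it numerically. An exact solution is not required: Part 1 of Theorem 1 holds for any symmetric $B=B(X)$ of trace one, with $\|B\|_X$ in place of $\delta(X)$.
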